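\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\PT}{\operatorname{PT}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fA}{\mathfrak{A}}
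\newcommand{\E}{\mathbb{E}}
\newcommand{\sz}[1]{[\![#1]\!]}

\title{Wasserstein Parallel Trends in Continuous Time:\\ Well-Posedness and Minimax Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Wasserstein Parallel Trends, a counterfactual population moves at each instant with the velocity of a control population, parallel transported along the optimal transport geodesic between the two. We prove that this condition determines the counterfactual. On the flat torus, given a sufficiently smooth control, every positive baseline density in $H^k$, with $k>d/2+1$ an integer, generates a unique maximal parallel trajectory. The trajectory keeps all of its smoothness and depends on the baseline in a locally Lipschitz way in $W_2$. The main step is to show that the condition is a nonlocal hyperbolic equation for the Brenier potential: its linearization is unbounded, but skew-adjoint up to a bounded operator. We use this structure to give a scheme that converges at first order as the observation times are refined, and to determine the minimax rate of counterfactual prediction. With $m$ baseline samples, $n$ control samples at random times and densities of smoothness $s\ge\lfloor d/2\rfloor+7$, the rate in $W_2$ is $m^{-(s+1)/(2s+d)}+n^{-s/(2s+d)}$ for $d\geq3$. For $d=2$ the first term becomes $\sqrt{\log m/m}$.
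\end{abstract}

\tableofcontents

\section{Introduction}

Difference-in-Differences predicts how a treated population would have evolved by borrowing the trend of a control population. When the outcome is a mean, the prediction is obtained by subtraction, and its existence and uniqueness need no discussion. When the outcome is a whole distribution, one must first say what it means for two trends to agree. \citet{saidi2026a} proposed a geometric answer. A curve of measures $(\mu_t)$ is parallel to a control curve $(\nu_t)$ if their tangent velocities $w_t$ and $v_t$ satisfy
\begin{equation}\label{eq:wpt}
w_t=\PT_{\nu_t\to\mu_t}(v_t)\qquad\text{for all }t,
\end{equation}
where $\PT_{\nu\to\mu}$ is Levi-Civita parallel transport along the Wasserstein geodesic from $\nu$ to $\mu$. They showed that curves in $\mathcal P_2(\mathbb R^d)$ satisfying \eqref{eq:wpt} have parallel means. To serve as an identifying assumption, however, \eqref{eq:wpt} must have exactly one solution for a given control and baseline, and this was not established.

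The available guarantee concerns a recursion in discrete time. It assumes that all measures involved, including the computed ones, lie in a class on which $\|g-g'\|_{W^{1,\infty}}\le C\,W_2(g,g')$ \citep[condition (A.2)]{saidi2026a}. No Sobolev ball has this property: for the densities $1$ and $1+\epsilon\cos(2\pi Nx_1)$, the ratio of the two distances is of order $N^2$. The assumption excludes the basic difficulty in \eqref{eq:wpt}. Parallel transport depends on the Jacobian of the Brenier map, so the time derivative of that map is a nonlinear and nonlocal function of its space derivative. Equations of this type can be ill-posed, as the Cauchy--Riemann system shows.

Our main result is that \eqref{eq:wpt} is well-posed on the torus in ordinary Sobolev spaces (Theorems~\ref{thm:exist} and~\ref{thm:stab}). The reason is a parity property. In the coordinates of the control population, parallel transport is assembled from multiplication operators and \emph{pairs} of Riesz transforms. Such operators commute and are self-adjoint, up to errors that gain one derivative, and both properties survive inversion and integration along the geodesic. The linearized equation is a sum of these operators composed with first derivatives, so its unbounded part cancels in every energy estimate.

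We then turn to prediction. Theorem~\ref{thm:scheme} gives a scheme that recovers the parallel trajectory with error $O(\tau)$ from control distributions at times spaced $\tau$ apart. Theorem~\ref{thm:minimax} gives the minimax rate for predicting the trajectory from samples. In this model it answers the question about rates and optimality of dynamics prediction raised in the conclusion of \citet{saidi2026a}. The baseline contributes no more error than is incurred in estimating the baseline itself. The control costs exactly one more derivative, because a perturbation of the control can resonate with the waves of the hyperbolic equation.

Parallel transport along a \emph{given} curve of measures was developed by \citet{lott2008}, \citet{ambrosio2008} and \citet{gigli2012}. In \eqref{eq:wpt} the curve along which one transports depends on the unknown. Distributional versions of Difference-in-Differences based on transport maps are due to \citet{athey2006} and \citet{torous2024}. The closest statistical work is that of \citet{saidi2026b}, who obtain $\sqrt n$ limit laws for parallel imputation after replacing the Wasserstein geometry by the Sinkhorn geometry, where the geodesic and transport equations are smooth ODEs. We keep the unregularized estimand. \citet{yi2026} find minimax rates for the velocity of a single evolving population, and \citet{nilesweed2022}, \citet{hutter2021} and \citet{manole2024} do so for smooth measures and Brenier maps.

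Several of our tools are classical. The energy method is that of quasilinear hyperbolic systems \citep{kato1975,majda1984}, and cancellation from an odd symbol is used for active scalars by \citet{chae2012}. Our operator algebra is an elementary substitute for the calculus of \citet{calderon1965}, defined through commutators in the spirit of \citet{beals1977}. The convergence proof for the scheme follows the pattern of \citet{strang1964}.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:equation} derives the equation and states the well-posedness results, and Section~\ref{sec:prediction} treats computation and estimation. Appendix~\ref{app:energy} develops the energy estimates, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Setup and Background}\label{sec:background}

\subsection{Function Spaces}

We work on $\T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. The smoothness indices $k,\ell,s$ are integers, and
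\[k_0\triangleq\lfloor d/2\rfloor+2\]
is the least integer above $d/2+1$. Let $e_\xi(x)=e^{2\pi i\xi\cdot x}$. Let $\Lambda$ multiply $e_\xi$ by $2\pi|\xi|$ for $\xi\ne0$ and fix the constants. The norm of $H^r$ is $\|h\|_r=\|\Lambda^rh\|_{L^2}$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2$. The Riesz transforms are $R_j=\partial_j\Lambda^{-1}=-R_j^*$, and $R=\nabla\Lambda^{-1}$. We write $P_\circ$ for the projection onto constants and $P_N$ for the projection onto frequencies $0<|\xi|\le N$. We will use the Sobolev product rule
\begin{equation}\label{eq:product}
\|hh'\|_{\sigma-a-a'}\le C\|h\|_{\sigma-a}\|h'\|_{\sigma-a'}\qquad(\sigma>d/2,\quad a,a'\ge0,\quad a+a'\le\sigma).
\end{equation}

Time runs over $[0,1]$, and a dot denotes $\partial_t$. The spaces $\cY^k$ and $\cX^s$ consist of the curves for which the derivatives below are continuous in time in the indicated norms, with
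\[
\|f\|_{\cY^k}=\sup_t\big(\|f_t\|_{k+1}+\|\dot f_t\|_k\big),\qquad
\|f\|_{\cX^s}=\sup_t\sum_{j=0}^s\|\partial_t^jf_t\|_{s-j}.
\]
Note that $\cX^{k+1}\subset\cY^k$. A \emph{density} is always a strictly positive probability density, and we identify it with its measure. A \emph{control} is a curve of densities $f\in\cY^{k_0}$.

\subsection{Optimal Transport on the Torus}

We parameterize transport maps by mean-zero functions $p$. Set
\[
u=\Lambda^{-1}p,\qquad T=\id+\nabla u=\id+Rp,\qquad Q(p)=D^2u,\quad\text{so that}\quad Q(p)_{ij}=R_i\partial_jp.
\]
We call $p$ \emph{admissible} if $I+Q(p)$ is positive definite everywhere. The size of a density $g$ and of an admissible $p$ will be measured by
\[
[g]\triangleq\|g\|_{k_0}+\|1/g\|_{L^\infty},\qquad \sz p\triangleq\|p\|_{k_0+1}+\|(I+Q(p))^{-1}\|_{L^\infty},
\]
and $\sz p=\infty$ if $p$ is not admissible. The following lemma collects standard facts. We derive it from the literature in Appendix~\ref{app:MA}.

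\begin{lemma}[Brenier coordinates]\label{lem:MA}
Let $k\ge k_0$ and let $f\in H^k$ be a density.
\begin{enumerate}[label=(\alph*)]
\item The map $p\mapsto g=T_\#f$ is a bijection from the admissible $p\in H^{k+1}$ onto the densities in $H^k$, and $T$ is the optimal map. The density $g\in H^k$ depends continuously on $(p,f)\in H^{k+1}\times H^k$. Given a bound on $\|f\|_k+[f]$, bounds on $\|g\|_k+[g]$ and on $\|p\|_{k+1}+\sz p$ imply each other.
\item If $f,g\in C_tH^{k_0}\cap C^1_tH^{k_0-1}$ are curves of densities, then $t\mapsto u_t$ is $C^1$ into $C^2(\T)$.
\item For two triples $(f,g,p)$ and $(f',g',p')$ with $[f],[f'],[g],[g']\le M$, we have $W_2(g,g')\asymp\|g-g'\|_{-1}$ and
\[
\|p-p'\|_0\le C\big(W_2(f,f')+W_2(g,g')\big),\qquad W_2(g,g')\le C\big(W_2(f,f')+\|p-p'\|_0\big),
\]
with constants depending only on $d$ and $M$.
\end{enumerate}
\end{lemma}

\subsection{Parallel Transport and Parallel Trends}

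The tangent velocity of a curve of densities $f$ is the gradient field $v_t$ solving $\dot f_t+\nabla\cdot(f_tv_t)=0$. The geodesic from $f$ to $g$ is $\theta\mapsto(T_\theta)_\#f$, where $T_\theta=\id+\theta\nabla u$. A family of gradient fields $\nabla\psi_\theta$ is parallel along it when its material derivative is orthogonal to all gradients:
\begin{equation}\label{eq:parallel}
\int\partial_\theta\big((\nabla\psi_\theta)\circ T_\theta\big)\cdot\big((\nabla\phi)\circ T_\theta\big)\,f\,dx=0\qquad\forall\,\phi\in H^1.
\end{equation}
Parallel fields have constant norm, and are therefore determined by their initial value \citep{ambrosio2008}. By definition, $\PT_{f\to g}(\nabla\psi_0)=\nabla\psi_1$.

\begin{defn}[Parallel trajectory]
Let $f$ be a control and let $I\subset[0,1]$ be an interval containing $0$. A curve of densities $g\in C(I;H^{k_0})\cap C^1(I;H^{k_0-1})$ is a \emph{parallel trajectory} if its tangent velocity equals $\PT_{f_t\to g_t}(v_t)$ for every $t\in I$. We call $g_0$ its \emph{baseline}.
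\end{defn}

\section{The Parallel Trends Equation}\label{sec:equation}

\subsection{Reduction to a Scalar Equation}

For a symmetric matrix field $a$, define
\[\B[a]\triangleq R^*aR=\sum_{i,j}R_i^*a_{ij}R_j,\qquad\text{so that}\qquad \langle\B[a]\Lambda\Psi,\Lambda\Phi\rangle=\int a\nabla\Psi\cdot\nabla\Phi\,dx.\]
A scalar $a$ stands for $aI$. If $a$ is uniformly positive definite, we write $\B[a]^{-1}$ for $(\B[a]+P_\circ)^{-1}$, which inverts $\B[a]$ on mean-zero functions.

Given a positive function $f$ and a symmetric matrix field $Q$ with $I+Q>0$, put
\[J_\theta=I+\theta Q,\qquad B_\theta=\B[fJ_\theta^{-2}],\qquad\widetilde B=\B[fJ_1^{-1}],\]
and define the operators $V_\theta$ and $G$ by
\begin{equation}\label{eq:G}
\partial_\theta V_\theta=\tfrac12(\partial_\theta B_\theta)B_\theta^{-1}V_\theta,\quad V_0=I,\qquad\quad G(Q,f)\triangleq\widetilde B^{-1}(V_1-I).
\end{equation}

\begin{prop}[The parallel trends equation]\label{prop:reduction}
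Let $f$ be a control, let $p_t\in H^{k_0+1}$ be admissible with $u\in C^1_tC^2_x$, and set $g_t=(\id+Rp_t)_\#f_t$. Then $g$ has tangent velocity $\PT_{f_t\to g_t}(v_t)$ if and only if
\begin{equation}\label{eq:main}
\dot p=G\big(Q(p),f\big)\,\Lambda^{-1}\dot f.
\end{equation}
\end{prop}

\begin{proof}
Fix $t$ and let $\Psi_\theta$ be $\psi_\theta\circ T_\theta$ minus its mean. Then $(\nabla\psi_\theta)\circ T_\theta=J_\theta^{-1}\nabla\Psi_\theta$, and \eqref{eq:parallel} reads
\[\int\partial_\theta(J_\theta^{-1}\nabla\Psi_\theta)\cdot J_\theta^{-1}\nabla\Phi\;f\,dx=0\qquad\forall\,\Phi\in H^1.\]
The matrices $J_\theta$ are symmetric and commute, so $J_\theta^{-1}\partial_\theta J_\theta^{-1}=\frac12\partial_\theta J_\theta^{-2}$. With $q_\theta=\Lambda\Psi_\theta$, the condition becomes $B_\theta\partial_\theta q_\theta+\frac12(\partial_\theta B_\theta)q_\theta=0$. Equivalently, $B_\theta q_\theta=V_\theta B_0q_0$. For $\nabla\psi_0=v_t$, the continuity equation gives $B_0q_0=b\triangleq\Lambda^{-1}\dot f$. Thus
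\begin{equation}\label{eq:w}
w\triangleq\PT_{f\to g}(v)=\big(J_1^{-1}RB_1^{-1}V_1b\big)\circ T^{-1}.
\end{equation}
For a smooth $\phi$ and $\Phi=\phi\circ T$, it follows that $\int\nabla\phi\cdot w\,g\,dx=\langle V_1b,\Lambda\Phi\rangle$. On the other hand, differentiating $\int\phi\,g=\int(\phi\circ T)f$ gives
\begin{equation}\label{eq:linMA}
\frac d{dt}\int\phi\,g\,dx=\int fJ_1^{-1}\nabla\dot u\cdot\nabla\Phi\,dx+\int\dot f\,\Phi\,dx=\langle\widetilde B\dot p+b,\Lambda\Phi\rangle.
\end{equation}
The two expressions agree for all $\phi$ exactly when $\widetilde B\dot p=(V_1-I)b$.
\end{proof}

\subsection{Existence, Uniqueness and Stability}

The right side of \eqref{eq:main} involves one more derivative of $p$ than the left, so Picard iteration in a fixed Sobolev space is unavailable. The solution nevertheless loses no derivatives.

\begin{thm}[Existence and uniqueness]\label{thm:exist}
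Let $k\ge k_0$, let $f\in\cY^k$ be a control and let $g_0\in H^k$ be a density. There is a parallel trajectory
\[g\in C(I;H^k)\cap C^1(I;H^{k-1})\]
with baseline $g_0$, of which every parallel trajectory with that baseline is a restriction. Moreover:
\begin{enumerate}[label=(\alph*)]
\item The length of $I$ is at least a positive number depending only on $d$, $[g_0]$, $\|f\|_{\cY^{k_0}}$ and $\min f$.
\item Either $I=[0,1]$, or $I=[0,t_*)$ and $[g_t]\to\infty$ as $t\uparrow t_*$.
\item If $k>k_0$ and $\|f\|_{\cY^k}$, $1/\min f$, $\|g_0\|_k$ and $[g_0]$ are at most $M$, then $I=[0,1]$ whenever $W_2(f_0,g_0)\le\epsilon(d,k,M)$, for some $\epsilon(d,k,M)>0$.
\end{enumerate}
\end{thm}

The second case in (b) does occur. For $0\le a<1$, let $\gamma_a$ be the image of the uniform measure under $x_1\mapsto x_1-a\sin(2\pi x_1)/(2\pi)$, with the other coordinates fixed. This curve is a geodesic, so its velocity is parallel. For the smooth control $f_t=\gamma_{3t/4}$ and the baseline $\gamma_{1/2}$, the parallel trajectory is therefore $\gamma_{1/2+3t/4}$. Its density becomes unbounded as $t\uparrow2/3$.

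\begin{thm}[Stability]\label{thm:stab}
Let $g,g'$ be parallel trajectories on $[0,t]$ for the controls $f,f'$. Suppose that $\|f\|_{\cY^{k_0}}$, $1/\min f$ and $\sup_{r\le t}[g_r]$ are at most $M$, and likewise for $f',g'$. Then, with $C=C(d,M)$,
\[
W_2(g_t,g_t')\le C\left(W_2(g_0,g_0')+W_2(f_0,f_0')+W_2(f_t,f_t')+\int_0^t\|f_r-f_r'\|_{L^2}\,dr\right).
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app:wellposed}. The difference of the control velocities does not appear in the stability bound, even though the velocity is what \eqref{eq:wpt} transports. The $L^2$ distance in the integral cannot be replaced by $W_2$, as we show at the end of Appendix~\ref{app:lower}.

\section{Predicting Counterfactual Dynamics}\label{sec:prediction}

\subsection{A Convergent Scheme}

Suppose the control distributions are known at the times $t_j=j\tau$, where $1/\tau$ is an integer. Algorithm~\ref{alg} takes Euler steps in \eqref{eq:main} and removes high frequencies from each increment. It solves one optimal transport problem at the start. Each later step uses one parallel transport, which gives $V_1$, and one further elliptic solve.

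\begin{algorithm}[h]
\caption{Filtered counterfactual prediction}\label{alg}
\begin{algorithmic}[1]
\Require Control densities $(f_{t_j})_{j=0}^{1/\tau}$, baseline $g_0$, frequency cutoff $N$.
\State Compute the Brenier map $\id+Rp_0$ from $f_0$ to $g_0$, and set $p^0=P_Np_0$.
\For{$j=0$ to $1/\tau-1$}
\State $p^{j+1}=p^j+P_N\,G(Q(p^j),f_{t_j})\,\Lambda^{-1}(f_{t_{j+1}}-f_{t_j})$.
\EndFor
\State \Return $g^j=(\id+Rp^j)_\#f_{t_j}$ for all $j$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence]\label{thm:scheme}
Let $k\ge k_0+2$, let $f\in\cX^{k+1}$ be a control, and let $g_0\in H^k$ be a density whose parallel trajectory exists on $[0,1]$. Take $N=\lceil\tau^{-1/k}\rceil$. For all sufficiently small $\tau$, every iterate of Algorithm~\ref{alg} is admissible, and
\[\max_jW_2(g^j,g_{t_j})\le C\tau\]
with $C$ independent of $\tau$.
\end{thm}

The proof is in Appendix~\ref{app:scheme}. The theorem makes no assumption about the computed iterates.

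\subsection{The Minimax Rate}

We now suppose that both populations are known only through independent samples. We observe $Y_1,\dots,Y_m\sim g_0$ and $n$ pairs $(t_i,X_i)$, where $t_i$ is uniform on $[0,1]$ and $X_i\sim f_{t_i}$ given $t_i$. No individual is observed twice, as in single-cell time courses and rolling cross-sectional surveys. The target is the counterfactual $g_1$.

Let $\Theta(s,M)$ be the set of pairs $(f,g_0)$ with
\[\|f\|_{\cX^s}\le M,\qquad f\ge1/M,\qquad\|g_0\|_s\le M,\]
whose parallel trajectory exists on $[0,1]$ and satisfies $\sup_t[g_t]\le M$. Define
\[
\varrho_m\triangleq\begin{cases}m^{-1}\log m,&d=2,\\ m^{-2(s+1)/(2s+d)},&d\ge3.\end{cases}
\]

\begin{thm}[Minimax rate]\label{thm:minimax}
Let $s\ge k_0+5$ and $M>2$. For all sufficiently large $m$ and $n$,
\[
\inf_{\hat\mu}\ \sup_{(f,g_0)\in\Theta(s,M)}\E\,W_2^2(\hat\mu,g_1)\ \asymp\ \varrho_m+n^{-2s/(2s+d)},
\]
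with constants depending only on $d$, $s$ and $M$. The rate is attained by the parallel trajectory of the smoothed data \eqref{eq:estimators}.
\end{thm}

The upper and lower bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. The term $\varrho_m$ is the squared $W_2$ risk of estimating $g_0$ itself. The second term is the squared $L^2$ risk of estimating a density in dimension $d$, and it dominates when $m\asymp n$. It is smaller than the usual risk $n^{-2s/(2s+d+1)}$ for a density on $[0,1]\times\T$, so the upper bound requires more than Theorem~\ref{thm:stab}. The improvement comes from the averaging of sampling noise over time.

\section{Conclusion}

We have shown that Wasserstein Parallel Trends identifies the counterfactual in continuous time, that the counterfactual is stable and can be computed from snapshots, and how accurately it can be estimated. All of these results rest on the skew-adjointness of the leading part of the linearized equation.

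Our results concern positive densities on the torus. Moving supports would lead to a free boundary problem that we have not studied. We have not optimized the smoothness threshold in Theorem~\ref{thm:minimax}, and we make no claim about the small-step limit of the unfiltered recursion of \citet{saidi2026a}. Limit laws are also left open, although Lemma~\ref{lem:linear} supplies a first-order expansion from which to start.

\appendix

\section{Energy Theory for the Parallel Trends Equation}\label{app:energy}

\subsection{Even and Odd Operators}

Let $U_y$ denote translation by $y$, and let $\|\cdot\|$ be the operator norm on $L^2$. For a bounded operator $B$, put
\[
\|B\|_\cO=\|B\|+\sup_{y\ne0}|y|^{-1}\|[U_y,B]\|,\qquad\|B\|_\cI=\|\Lambda B\|+\|\Lambda B^*\|.
\]
Both quantities are unchanged by taking adjoints, and the first is submultiplicative. If $\|B\|_\cO<\infty$, then difference quotients show that $B$ preserves $H^1$ and that $\|[\partial_j,B]\|\le\|B\|_\cO$. It follows that the operators with finite $\cI$ norm form an ideal:
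\begin{equation}\label{eq:ideal}
\|BB'\|_\cI+\|B'B\|_\cI\le C\|B\|_\cO\|B'\|_\cI.
\end{equation}

Let $\mathcal S$ consist of $R_1,\dots,R_d$ and the multiplications by real functions $a$ with $\|a\|_{k_0}\le1$. Let $\mathcal D$ be the set of operators $E$ with
\[\|E\|_\cO+\sup_{E'\in\mathcal S}\|[E,E']\|_\cI\le1.\]
Finally, define
\[
\|B\|_\pm\triangleq\|B\|_\cO+\sup_{E\in\mathcal D}\|[B,E]\|_\cI+\|B^*\mp B\|_\cI,\qquad\fA^\pm\triangleq\{B:\|B\|_\pm<\infty\}.
\]
We call the elements of $\fA^+$ \emph{even} and those of $\fA^-$ \emph{odd}. These are real Banach spaces, since their norms dominate $\|\cdot\|$ and are lower semicontinuous with respect to it.

\begin{lemma}[Parity calculus]\label{lem:algebra}
The following hold, with constants depending only on $d$.
\begin{enumerate}[label=(\alph*)]
\item Each $R_j$ is odd, $P_\circ$ is even, and $\|a\|_+\le C\|a\|_{k_0}$ for real functions $a$.
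\item For signs $\varsigma,\varsigma'$, we have $\|BB'\|_{\varsigma\varsigma'}\le C\|B\|_\varsigma\|B'\|_{\varsigma'}$.
\item If $B$ is even and invertible on $L^2$, then $\|B^{-1}\|_+$ is bounded in terms of $\|B\|_+$ and $\|B^{-1}\|$.
\item If $B$ is even and $h\in H^1$ is real, then $|\langle B\partial_jh,h\rangle|\le C\|B\|_+\|h\|_0^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition of $\mathcal D$ and the embedding $H^{k_0}\subset W^{1,\infty}$. For $P_\circ$, use $\|P_\circ\|_\cI<\infty$ and \eqref{eq:ideal}.

For (b), we first show that the generators commute modulo the ideal. The symbol $r_j$ of $R_j$ satisfies
\[|r_j(\xi)-r_j(\xi')|\le\frac{2|\xi-\xi'|}{\max(|\xi|,|\xi'|)}\qquad(\xi\ne\xi').\]
The Fourier matrix of $[a,R_j]$ is $\hat a(\xi-\xi')(r_j(\xi')-r_j(\xi))$. By Young's inequality and $k_0>d/2+1$,
\[\|[a,R_j]\|_\cI\le C\sum_\zeta|\zeta|\,|\hat a(\zeta)|\le C\|a\|_{k_0}.\]
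All other commutators of generators vanish. Hence $c\mathcal S\subset\mathcal D$ for some $c\in(0,1)$. For a nonzero $B\in\fA^\pm$ this gives $cB/\|B\|_\pm\in\mathcal D$, and therefore
\[\|[B,B']\|_\cI\le c^{-1}\|B\|_\varsigma\|B'\|_{\varsigma'}.\]
The identity $[BB',E]=B[B',E]+[B,E]B'$ and \eqref{eq:ideal} control the second term of $\|BB'\|_{\varsigma\varsigma'}$. The third is controlled by
\[
(BB')^*-\varsigma\varsigma'BB'=(B'^*-\varsigma'B')B^*+\varsigma'B'(B^*-\varsigma B)+\varsigma\varsigma'[B',B].
\]

For (c), apply $[B^{-1},E]=-B^{-1}[B,E]B^{-1}$ first with $E=U_y$ and then with $E\in\mathcal D$. Then use $(B^{-1})^*-B^{-1}=(B^{-1})^*(B-B^*)B^{-1}$.

For (d), we have $2\langle B\partial_jh,h\rangle=\langle[B,\partial_j]h+\partial_j(B-B^*)h,\,h\rangle$.
\end{proof}

\subsection{The Linearized Equation}

For $Z=(Q,f,b)$, write $F(Z)=G(Q,f)b$. Equation \eqref{eq:main} is $\dot p=F(Z)$ with $Z=(Q(p),f,\Lambda^{-1}\dot f)$. For $\ell\ge k_0$ and $M\ge1$, consider the convex set
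\[\cZ^\ell(M)=\{Z:\ \|Z\|_\ell\le M,\ f\ge1/M,\ I+Q\ge I/M\}.\]

\begin{prop}[Derivatives of $F$]\label{prop:key}
The following hold uniformly over $Z\in\cZ^\ell(M)$.
\begin{enumerate}[label=(\alph*)]
\item $G$ is a smooth function of $(Q,f)\in C^0$ with values in the bounded operators on $L^2$. It is a smooth function of $(Q,f)\in H^\ell$ with values in the bounded operators on $H^r$, for $0\le r\le\ell$. In both cases $G$ and each of its derivatives are bounded.
\item For integers $a_i\ge0$ with $\sum_ia_i\le\ell-1$,
\[\|D^jF(Z)(h_1,\dots,h_j)\|_0\le C_j\prod_{i=1}^j\|h_i\|_{\ell-1-a_i}.\]
\item Write $DF(Z)(Q(h),\phi,\beta)=\cA h+\cC\phi+G\beta$. Then $\cC$ is bounded in $\fA^-$, and $\cA=\sum_jA_j\partial_j$ with each $A_j$ bounded in $\fA^+$. In particular,
\begin{equation}\label{eq:skew}
\|\cA h\|_0\le C\|h\|_1\qquad\text{and}\qquad|\langle\cA h,h\rangle|\le C\|h\|_0^2.
\end{equation}
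\end{enumerate}
\end{prop}

\begin{proof}
(a) The fields $fJ_1^{-1}$, $fJ_\theta^{-2}$ and $\partial_\theta(fJ_\theta^{-2})$ depend smoothly on $(\theta,Q,f)$ in the Banach algebras $C^0$ and $H^\ell$. The first two are uniformly positive definite. For such a field $a$, the operator $\B[a]^{-1}$ is bounded on $L^2$ by coercivity. It is bounded on $H^r$ for $r\le\ell$ by induction on $r$, using
\[[\partial_i,\B[a]^{-1}]=-\B[a]^{-1}\B[\partial_ia]\B[a]^{-1}\]
and the fact that multiplication by $\partial_ia\in H^{\ell-1}$ is bounded on $H^{r-1}$. Inverses, and solutions of linear ODEs with bounded generators, depend smoothly on their coefficients. This proves (a).

(b) Let $\delta$ denote the derivative in the direction $(\delta Q,\delta f)$. Duhamel's formula gives
\begin{equation}\label{eq:dG}
\begin{split}
(\delta G)b={}&-\widetilde B^{-1}(\delta\widetilde B)\,Gb\\
&+\frac12\int_0^1\widetilde B^{-1}V_1V_\theta^{-1}\Big[\delta(\partial_\theta B_\theta)-(\partial_\theta B_\theta)B_\theta^{-1}\delta B_\theta\Big]B_\theta^{-1}V_\theta b\;d\theta.
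\end{split}
\end{equation}
Further derivatives are computed by the same two rules, namely $\delta(B^{-1})=-B^{-1}(\delta B)B^{-1}$ and Duhamel's formula for $V_\theta^{\pm1}$. By induction, $D^jF(Z)(h_1,\dots,h_j)$ is a finite sum of integrals, over bounded sets of parameters, of expressions of the following form. One starts from $b$, or from the $b$-component of some $h_i$. One then alternately applies an operator that is uniformly bounded on $H^r$ for $0\le r\le\ell$, and multiplies by a component of some $h_i$. Each $h_i$ is used exactly once. Applying \eqref{eq:product} with $\sigma=\ell-1$ at each multiplication proves (b).

(c) By Lemma~\ref{lem:algebra}, the operators $\widetilde B^{-1}$, $B_\theta^{-1}$ and $\partial_\theta B_\theta$ are bounded in $\fA^+$ and continuous in $\theta$. The Dyson series for $V_\theta$ and $V_\theta^{-1}$ therefore converge in $\fA^+$.

Each of the three terms in \eqref{eq:dG} thus has the form
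\[O\,\B[\delta a]\,y=\sum_{i,j}O\,R_i^*\big(\delta a_{ij}\cdot R_jy\big),\]
or is an integral of such terms. Here $O$ is even, $y\in H^{k_0}$ by (a), and $\delta a$ is pointwise linear in $(\delta Q,\delta f)$ with coefficients in $H^{k_0}$. Regard $R_jy\in H^{k_0}$ as a multiplier. As an operator acting on a component of $(\delta Q,\delta f)$, the expression is then a sum of products $OR_i^*c$ with $c\in H^{k_0}$, and so it is odd. This proves the claim for $\cC$. For $\cA$, we substitute $\delta Q_{lj}=R_l\partial_jh$, and the additional Riesz transform makes the coefficient of $\partial_jh$ even. Lemma~\ref{lem:algebra}(d) now gives \eqref{eq:skew}.
\end{proof}

\subsection{The Nonlinear Equation}

A \emph{solution} of \eqref{eq:main} on a compact interval is a mean-zero $p\in C^1_tL^2$ that satisfies the equation and has $\sup_t\sz{p_t}<\infty$. By Proposition~\ref{prop:key}(a), $\dot p$ is then bounded in $H^{k_0}$. By interpolation, $Q(p)\in C^1_tC^0_x$, with a bound on $\partial_tQ(p)$.

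\begin{lemma}[Difference of two solutions]\label{lem:diff}
Let $p,p'$ be solutions on $[0,t]$ for the controls $f,f'$. Suppose that $\sup_r\sz{p_r}$, $\|f\|_{\cY^{k_0}}$ and $1/\min f$ are at most $M$, and likewise for $p',f'$. With $\delta f=f'-f$ and $C=C(d,M)$,
\[
\|p_t'-p_t\|_0\le C\Big(\|p_0'-p_0\|_0+\|\delta f_0\|_{-1}+\|\delta f_t\|_{-1}+\int_0^t\|\delta f_r\|_0\,dr\Big).
\]
The same holds from any initial time and in either time direction. In particular, solutions are unique.
\end{lemma}

\begin{proof}
Let $\bar\cA,\bar\cC,\bar G$ be the averages of $\cA,\cC,G$ over the segment from $Z$ to $Z'$. Then $\delta p=p'-p$ satisfies
\[\partial_t\delta p=\bar\cA\,\delta p+\bar\cC\,\delta f+\bar G\Lambda^{-1}\partial_t\delta f.\]
The substitution $y=\delta p-\bar G\Lambda^{-1}\delta f$ removes the time derivative of $\delta f$:
\begin{equation}\label{eq:y}
\dot y=\bar\cA y+\big(\bar\cC+\bar\cA\bar G\Lambda^{-1}-(\partial_t\bar G)\Lambda^{-1}\big)\delta f.
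\end{equation}
The operator in parentheses is bounded on $L^2$. Indeed, $\bar G$ is bounded on $H^1$, and $\partial_t\bar G$ is bounded on $L^2$ because the time derivatives of $Q,Q',f,f'$ are bounded in $C^0$. By \eqref{eq:skew},
\[\Big|\frac d{dt}\|y\|_0^2\Big|\le C\|y\|_0^2+C\|y\|_0\|\delta f\|_0.\]
Gr\"onwall's inequality and $\|y-\delta p\|_0\le C\|\delta f\|_{-1}$ finish the proof.
\end{proof}

\begin{lemma}[Local existence]\label{lem:local}
Let $k\ge k_0$, let $f\in\cY^k$ be a control, and let $t_0\in[0,1]$ and $p_*\in H^{k+1}$. Suppose that $\sz{p_*}$, $\|f\|_{\cY^{k_0}}$ and $1/\min f$ are at most $M$. There is $\tau_0=\tau_0(d,M)>0$ and a solution $p\in C_tH^{k+1}\cap C^1_tH^k$ on $[t_0-\tau_0,t_0+\tau_0]\cap[0,1]$ with $p_{t_0}=p_*$. Its $H^{k+1}$ norm is bounded in terms of $d$, $k$, $M$, $\|p_*\|_{k+1}$ and $\|f\|_{\cY^k}$.
\end{lemma}

\begin{proof}
Consider the finite-dimensional ODE $\dot p=P_NF(Z)$ with $p_{t_0}=P_Np_*$, where $N$ is so large that $\sz{P_Np_*}\le2M$. We estimate its solution for as long as $\sz p\le3M$.

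Let $k_0\le\ell\le k$ and $|\gamma|=\ell+1$. The map $F$ commutes with translations. Differentiating $U_yF(Z)=F(U_yZ)$ in $y$ gives
\begin{equation}\label{eq:chain}
\partial^\gamma F(Z)=\cA\,\partial^\gamma p+\cC\,\partial^\gamma f+G\,\partial^\gamma b+\sum D^jF(Z)(\partial^{\gamma_1}Z,\dots,\partial^{\gamma_j}Z).
\end{equation}
The sum is finite, and in each term $j\ge2$, $\gamma_1+\dots+\gamma_j=\gamma$ and $|\gamma_1|\ge\dots\ge|\gamma_j|\ge1$. The identity holds for smooth $Z$, and extends to $Z\in H^{\ell+1}$ by continuity. Pair it with $\partial^\gamma p$, which is fixed by $P_N$. The first term contributes at most $C\|p\|_{\ell+1}^2$ by \eqref{eq:skew}. The next two are bounded in $L^2$ by $C\|f\|_{\cY^\ell}$.

If $\ell=k_0$, apply Proposition~\ref{prop:key}(b) with $a_i=|\gamma_i|-1$. These sum to $\ell+1-j\le\ell-1$, so the last term of \eqref{eq:chain} is bounded in $L^2$ by $C(M)$. We obtain
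\[\Big|\frac d{dt}\|p\|_{k_0+1}^2\Big|\le C(M),\qquad\|\partial_tQ(p)\|_{L^\infty}\le C\|F(Z)\|_{k_0}\le C(M).\]
Hence $\sz p\le3M$ for $|t-t_0|\le\tau_0(d,M)$.

If $\ell>k_0$, apply Proposition~\ref{prop:key}(b) with $\ell-1$ in place of $\ell$, taking $a_1=\max(|\gamma_1|-2,0)$ and $a_i=|\gamma_i|-1$ for $i\ge2$. These sum to at most $\ell-2$. Each term of the sum in \eqref{eq:chain} is then bounded by $C\|Z\|_\ell\|Z\|_{\ell-1}^{j-1}$, and so
\begin{equation}\label{eq:energy}
\Big|\frac d{dt}\|p\|_{\ell+1}^2\Big|\le C\big(M,\|p\|_\ell,\|f\|_{\cY^\ell}\big)\big(1+\|p\|_{\ell+1}^2\big).
\end{equation}
By induction on $\ell$, the approximations are bounded in $H^{k+1}$ and Lipschitz into $H^k$ on the same interval, uniformly in $N$.

By the Arzel\`a--Ascoli theorem, a subsequence converges in $C_tH^{k+3/4}$. Then $Q$ converges uniformly and $F(Z)$ converges in $C_tL^2$. The limit is a solution, and it is bounded and weakly continuous in $H^{k+1}$. The energy bounds pass to the limit and give $\limsup_{t\to t_0}\|p_t\|_{k+1}\le\|p_*\|_{k+1}$, so $p$ is strongly continuous at $t_0$. By uniqueness we may restart the construction at any other time, which gives $p\in C_tH^{k+1}$. The equation then gives $\dot p\in C_tH^k$.
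\end{proof}

\begin{lemma}[Persistence]\label{lem:persist}
Let $k>k_0$ and $M\ge1$. There are $\epsilon,M'>0$, depending only on $d,k,M$, with the following property. Let $p$ be a solution on $[0,1]$ for the control $f$, with $\sup_t\sz{p_t}\le M$ and $f\ge1/M$. Let $p_0'$ have mean zero and let each $f'_t$ have integral one. Suppose that
\[\|f\|_{\cY^k},\ \|f'\|_{\cY^k},\ \|p_0\|_{k+1},\ \|p_0'\|_{k+1}\le M,\qquad\sup_t\|f_t'-f_t\|_0+\|p_0'-p_0\|_0\le\epsilon.\]
Then $f'\ge1/(2M)$, the solution $p'$ with data $(f',p_0')$ exists on $[0,1]$, and for all $t$ we have $\sz{p'_t}\le2M$ and $\|p_t\|_{k+1},\|p_t'\|_{k+1}\le M'$.
\end{lemma}

\begin{proof}
For small $\epsilon$, interpolation gives $f'\ge1/(2M)$ and $\sz{p_0'}\le2M$. Consider an interval $[0,t]$ on which $\sz{p'}\le3M$. A bounded number of applications of Lemma~\ref{lem:local} bounds both solutions by some $M'$ in $H^{k+1}$. Lemma~\ref{lem:diff} bounds their difference by $C\epsilon$ in $L^2$. Since $k>k_0$, interpolation gives $\sz{p'}\le2M$ on $[0,t]$ if $\epsilon$ is small. By continuity and Lemma~\ref{lem:local}, the interval extends to $[0,1]$.
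\end{proof}

We finish with a first-order expansion in the control. From now on, operators and their adjoints are taken on mean-zero functions. Along a solution $p$ on $[0,1]$, the linear equation $\dot h=\cA_th$ has an $L^2$ energy estimate by \eqref{eq:skew}. It also has an $H^1$ estimate, because $[\partial_i,\cA]=\sum_j[\partial_i,A_j]\partial_j$. Galerkin approximation therefore gives solution operators $S(t,r)$ for all $t,r\in[0,1]$. They are uniformly bounded on $L^2$ and on $H^1$, and $S(t,r)^{-1}=S(r,t)$. Define
\begin{equation}\label{eq:L}
\cE_t\triangleq\cC_t+\cA_tG_t\Lambda^{-1}-\dot G_t\Lambda^{-1},\qquad\cL\phi\triangleq\int_0^1S(1,t)\,\cE_t\phi_t\,dt.
\end{equation}
As in \eqref{eq:y}, $\cE_t$ is bounded on $L^2$, so $\|\cL\phi\|_0\le C\int_0^1\|\phi_t\|_0\,dt$.

\begin{lemma}[Expansion in the control]\label{lem:linear}
In the setting of Lemma~\ref{lem:persist}, suppose that $p_0'=p_0$. Put
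\[\delta f=f'-f,\qquad\eta=\sup_t\big(\|\delta f_t\|_0+\|\partial_t\delta f_t\|_0\big),\qquad\varkappa=2-\frac{k_0+1}{k+1}.\]
Then $\|p_1'-p_1-\cL\,\delta f\|_0\le C\big(\|\delta f_0\|_{-1}+\|\delta f_1\|_{-1}+\eta^\varkappa\big)$.
\end{lemma}

\begin{proof}
Let $\delta Z=Z'-Z$. Lemmas~\ref{lem:diff} and~\ref{lem:persist} give $\|\delta Z\|_{-1}\le C\eta$ and $\|\delta Z\|_k\le C$. Hence $\|\delta Z\|_r\le C\eta^{1-(r+1)/(k+1)}$ for $-1\le r\le k$. By Proposition~\ref{prop:key}(b), the Taylor remainder $\mathcal R=F(Z')-F(Z)-DF(Z)\delta Z$ satisfies
\[\|\mathcal R\|_0\le C\|\delta Z\|_0\|\delta Z\|_{k_0-1}\le C\eta^\varkappa.\]
The function $y=p'-p-G\Lambda^{-1}\delta f$ solves $\dot y=\cA y+\cE\,\delta f+\mathcal R$, and Duhamel's formula gives the claim.
\end{proof}

\section{Proofs of the Results in the Main Text}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:MA}}\label{app:MA}

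We use the following results. The optimal map on $\T$ is the unique map of the form $\id+\nabla u$ pushing $f$ to $g$ with $u$ periodic and $|x|^2/2+u$ convex. If $f$ and $g$ are bounded in $C^{1,1/2}$ and bounded below, then the mean-zero $u$ is bounded in $C^{3,1/2}$. These facts are due to \citet{cordero1999}, building on Caffarelli's regularity theory; see also \citet{manole2024}. Composition and inversion are continuous, and bounded on bounded sets with Jacobian bounded below, for $H^r$ diffeomorphisms with $r>d/2+1$ \citep{inci2013}. Finally, $W_2$ is equivalent to the $H^{-1}$ distance on densities bounded above and below \citep{loeper2006,peyre2018}.

(a) If $p$ is admissible, then $T$ is an optimal diffeomorphism and $g=(f/\det J_1)\circ T^{-1}$. This gives the bounds on $g$ and its continuity. Conversely, let $g\in H^k\subset C^{1,1/2}$ be a density. Then $u\in C^{3,1/2}$, and the equation $(g\circ T)\det J_1=f$ bounds $J_1^{-1}$. Differentiating the equation gives
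\[\operatorname{tr}(J_1^{-1}D^2\partial_iu)=\partial_i\log f-\big((\nabla\log g)\circ T\big)\cdot\partial_iT.\]
If $u\in C^3\cap H^{r+2}$ with $1\le r\le k-1$, Moser's inequalities put the right side in $H^r$ and the coefficients in $C^1\cap H^r$. Elliptic regularity gives $u\in H^{r+3}$, with bounds. By induction, $u\in H^{k+2}$.

(b) The map $(t,u)\mapsto g_t(\id+\nabla u)\det(I+D^2u)-f_t$ is $C^1$ from mean-zero $C^{2,1/4}$ functions to mean-zero $C^{1/4}$ functions. At a solution, its derivative in $u$ is $h\mapsto\nabla\cdot(fJ_1^{-1}\nabla h)$, which is an isomorphism. The implicit function theorem applies.

(c) Interpolate linearly from $(f,g)$ to $(f',g')$, and take $\Phi=\dot u$ in \eqref{eq:linMA}. This gives $\|\nabla\dot u\|_0\le C(\|f'-f\|_{-1}+\|g'-g\|_{-1})$, and integration proves the first inequality. The second follows from $W_2(g,g')\le\|T-T'\|_{L^2(f)}+\operatorname{Lip}(T')W_2(f,f')$. \qed

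\subsection{Proof of Theorems~\ref{thm:exist} and~\ref{thm:stab}}\label{app:wellposed}

Let $p_0\in H^{k+1}$ correspond to $(f_0,g_0)$. Lemmas~\ref{lem:diff} and~\ref{lem:local} give a maximal solution $p\in C(I;H^{k+1})\cap C^1(I;H^k)$. Set $g_t=(\id+Rp_t)_\#f_t$. By Lemma~\ref{lem:MA}(a), $g\in C(I;H^k)$. By Proposition~\ref{prop:reduction}, $\dot g=-\nabla\cdot(gw)$, where the field $w$ of \eqref{eq:w} belongs to $C(I;H^k)$. Thus $g\in C^1(I;H^{k-1})$, and $g$ is a parallel trajectory.

Conversely, Lemma~\ref{lem:MA}(a,b) and Proposition~\ref{prop:reduction} show that every parallel trajectory comes from a solution of \eqref{eq:main} on each compact subinterval. That solution agrees with $p$ by Lemma~\ref{lem:diff}.

The time $\tau_0$ in Lemma~\ref{lem:local} depends only on bounds at the level $k_0$. This proves (a). It also proves (b): if $[g_t]$ stayed bounded along a sequence $t\uparrow t_*$, we could restart the solution there and extend it. In particular, no parallel trajectory exists beyond $I$. For (c), note that $G(0,f)=0$, so $p\equiv0$ is a solution. Since $\|p_0\|_0\le CW_2(f_0,g_0)$, Lemma~\ref{lem:persist} applies.

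Theorem~\ref{thm:stab} follows from Lemma~\ref{lem:diff} and Lemma~\ref{lem:MA}(c), applied at the times $0$ and $t$. \qed

\subsection{Proof of Theorem~\ref{thm:scheme}}\label{app:scheme}

Let $M=\sup_t\sz{p_t}$, $\bar p^j=P_Np_{t_j}$ and $b^j=\tau^{-1}\Lambda^{-1}(f_{t_{j+1}}-f_{t_j})$. The $b^j$ are bounded in $H^{k_0}$, and
\[\|b^j-b_{t_j}\|_0\le C\tau,\qquad\|Q(\bar p^j)-Q(p_{t_j})\|_0\le CN^{-k}\le C\tau.\]
The curve $t\mapsto Z_t$ is Lipschitz into $L^2$. By Proposition~\ref{prop:key}(b), $F$ is Lipschitz for the $L^2$ norm on each set $\cZ^{k_0}(M')$. Therefore
\[\bar p^{j+1}=\bar p^j+\tau P_NF(Q(\bar p^j),f_{t_j},b^j)+O_{L^2}(\tau^2).\]
Let $h^j=p^j-\bar p^j$, so that $h^0=0$. As long as $\sz{p^j}\le2M$, we have
\[h^{j+1}=h^j+\tau P_N\bar\cA h^j+O_{L^2}(\tau^2),\]
where $\bar\cA$ is the average of $\cA$ over the segment from $\bar p^j$ to $p^j$. Since $h^j=P_Nh^j$, both parts of \eqref{eq:skew} give
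\[\|h^j+\tau P_N\bar\cA h^j\|_0^2\le(1+C\tau+C\tau^2N^2)\|h^j\|_0^2\le(1+C\tau)\|h^j\|_0^2.\]
Summing the errors yields $\|h^{j+1}\|_0\le C\tau$, with $C$ independent of $j$. Then $\|h^{j+1}\|_{k_0+1}\le CN^{k_0+1}\tau$, which tends to zero with $\tau$ because $k\ge k_0+2$. For small $\tau$ this gives $\sz{p^{j+1}}\le2M$ and closes the induction. Finally, $W_2(g^j,g_{t_j})\le C\|p^j-p_{t_j}\|_0\le C\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: Upper Bound}\label{app:upper}

Set $K=n^{1/(2s+d)}$, $L=m^{1/(2s+d)}$ and $k=s-3>k_0$. The exponent of Lemma~\ref{lem:linear} satisfies
\begin{equation}\label{eq:kappa}
(s-2)\varkappa=2s-5-k_0\ge s.
\end{equation}

\paragraph{The estimator.} Choose $\kappa\in C_c^\infty(0,1)$ with $\int\kappa=1$ and $\int y^j\kappa(y)\,dy=0$ for $1\le j\le s$. Choose a smooth $\zeta$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,1]$. For $K\ge3$, define
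\[\kappa_K(t,t')=\zeta(t)K\kappa(K(t'-t))+(1-\zeta(t))K\kappa(K(t-t')),\]
and set
\begin{equation}\label{eq:estimators}
\hat f_t=1+\frac1n\sum_{i=1}^n\kappa_K(t,t_i)\,P_K\delta_{X_i},\qquad\hat g_0=1+\frac1m\sum_{i=1}^mP_L\delta_{Y_i}.
\end{equation}
If these are positive and their parallel trajectory exists on $[0,1]$, let $\hat\mu$ be its value at time $1$. Otherwise let $\hat\mu$ be uniform.

\paragraph{Errors in the inputs.} Let $\delta f=\hat f-f$, $j\in\{0,1\}$ and $0\le r\le s-j$. Taylor's formula in time and Parseval's identity in space give
\begin{equation}\label{eq:bias}
\sup_t\|\partial_t^j\,\E\,\delta f_t\|_r\le CK^{r+j-s}.
\end{equation}
For the random part, use the Hilbert norm $\|\phi\|_*^2=\sum_{j=0}^2K^{-2j}\int_0^1\|\partial_t^j\phi_t\|_0^2\,dt$. Each summand of $\hat f$ has norm at most $CK^{(d+1)/2}$. Hoeffding's inequality in Hilbert space \citep{pinelis1994} gives $\|\hat f-\E\hat f\|_*\le K^{1/2-s}\,\Xi$, where $\mathbb P(\Xi>x)\le2e^{-cx^2}$. The Sobolev inequality in time gives $\sup_t\|\partial_t^j\phi_t\|_0\le CK^{j+1/2}\|\phi\|_*$. Since the spatial frequencies of $\hat f$ are at most $K$, we conclude that
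\begin{equation}\label{eq:crude}
\sup_t\|\partial_t^j\delta f_t\|_r\le CK^{r+j+1-s}(1+\Xi).
\end{equation}
In particular, $\|\delta f\|_{\cY^k}\le CK^{-1}(1+\Xi)$. In the same way, $\|\hat g_0-g_0\|_k\le CL^{-3}(1+\Xi')$ with $\Xi'$ sub-Gaussian. For any fixed $\epsilon'>0$, the event
\[\Omega=\{\|\delta f\|_{\cY^k}+\|\hat g_0-g_0\|_k\le\epsilon'\}\]
therefore fails with probability at most $Ce^{-cK^2}+Ce^{-cL^6}$. Since $W_2$ is bounded on $\T$, the contribution of $\Omega^c$ to the risk is negligible.

\paragraph{Error in the output.} Work on $\Omega$ with $\epsilon'$ small, and let $\hat p_0$ correspond to $(\hat f_0,\hat g_0)$. By Lemma~\ref{lem:MA}, $\hat p_0$ is bounded in $H^{k+1}$ and
\[\|\hat p_0-p_0\|_0\le C\big(\|\delta f_0\|_{-1}+\|\hat g_0-g_0\|_{-1}\big).\]
By Lemma~\ref{lem:persist}, the solutions $\hat p$ and $p'$ with control $\hat f$ and initial values $\hat p_0$ and $p_0$ exist on $[0,1]$. Compare $\hat p$ with $p'$ by Lemma~\ref{lem:diff}, and $p'$ with $p$ by Lemma~\ref{lem:linear}. Lemma~\ref{lem:MA}(c) then gives
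\[
W_2(\hat\mu,g_1)\le C\big(\|\hat g_0-g_0\|_{-1}+\|\delta f_0\|_{-1}+\|\delta f_1\|_{-1}+\|\cL\,\delta f\|_0+\eta^\varkappa\big),
\]
where $\cL$ is taken along the true solution and is not random. We bound the second moment of each term. First,
\[
\E\|\hat g_0-g_0\|_{-1}^2\le CL^{-2s-2}+\frac Cm\sum_{0<|\xi|\le L}|\xi|^{-2}\le C\varrho_m.
\]
Next, $\E\,\kappa_K(t,t_1)^2\le CK$, and $\sum_{0<|\xi|\le K}|\xi|^{-2}\le CK^{d-1}$ because $d\ge2$. With \eqref{eq:bias}, this gives $\E\|\delta f_t\|_{-1}^2\le CK^{-2s}+CK^d/n\le CK^{-2s}$ for each $t$.

The operator $\cL$ integrates out the time kernel:
\[\big\|\cL\big(\kappa_K(\cdot,t_i)P_K\delta_{X_i}\big)\big\|_0\le CK^{d/2}\int_0^1|\kappa_K(t,t_i)|\,dt\le CK^{d/2}.\]
By independence and \eqref{eq:bias}, $\E\|\cL\,\delta f\|_0^2\le CK^{-2s}+CK^d/n\le CK^{-2s}$. Finally, \eqref{eq:crude} and \eqref{eq:kappa} give $\E\,\eta^{2\varkappa}\le CK^{-2(s-2)\varkappa}\le CK^{-2s}$. Since $K^{-2s}=n^{-2s/(2s+d)}$, the upper bound follows. \qed

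\subsection{Proof of Theorem~\ref{thm:minimax}: Lower Bound}\label{app:lower}

We keep $K$, $L$ and $k$ as above. It suffices to bound the risk below by each of the two terms separately. We use the lemmas of Assouad and Fano \citep[Chapter 2]{tsybakov2009}.

\paragraph{The baseline term.} Take $f\equiv1$, so that $g_1=g_0$. Let $(\varphi_\iota)$ be the real trigonometric orthonormal basis of the range of $P_L$. For signs $\sigma_\iota$, set $g^\sigma=1+c_0m^{-1/2}\sum_\iota\sigma_\iota\varphi_\iota$. Then $\|g^\sigma-1\|_s\le Cc_0$, so these pairs lie in $\Theta(s,M)$ for small $c_0$. Flipping one sign changes the law of the sample by at most $Cc_0^2$ in Kullback--Leibler divergence. Replacing an estimator by the nearest $g^\sigma$ at most doubles its loss, and $W_2$ is equivalent to the $H^{-1}$ distance among the $g^\sigma$. Assouad's lemma bounds the risk below by
\[\frac cm\sum_{0<|\xi|\le L}|\xi|^{-2}\asymp\varrho_m.\]

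\paragraph{A reference solution.} For the control term, let
\[\psi=a\cos2\pi(x_1+x_2),\qquad\bar u=\cos2\pi x_1,\qquad f_t=1-t\Delta\psi,\qquad p_0=\epsilon\Lambda\bar u.\]
Choose $a>0$ small and then $\epsilon>0$ small. By Lemmas~\ref{lem:local} and~\ref{lem:persist}, the solution exists on $[0,1]$ and is smooth in $(t,x)$. It tends to zero in every Sobolev norm as $\epsilon\to0$. Hence the corresponding pair satisfies all inequalities defining $\Theta(s,M)$ strictly.

Call a family of operators $O_t$ \emph{regular} if $(t,y)\mapsto U_yO_tU_y^{-1}$ is smooth in operator norm. Regular families are bounded on every $H^r$. They are closed under products, adjoints, time derivatives and commutators with $\partial_i$. By \eqref{eq:dG}, the operators $A_j$, $\cC$ and $G$ are smooth, translation-equivariant functions of $Z\in H^{k_0}$, so they are regular along the reference solution. So is $\cE$, because
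\[\cA G\Lambda^{-1}=\sum_jA_j\big(GR_j+[\partial_j,G]\Lambda^{-1}\big).\]
The function $\phi_t=S(1,t)^*\phi$ solves $\dot\phi_t=-\cA_t^*\phi_t$. Commuting derivatives through this equation and using \eqref{eq:skew} gives $\|\phi_t\|_s\le C\|\phi\|_s$. By the equation, each time derivative costs one space derivative. Therefore
\begin{equation}\label{eq:adjoint}
\big\|t\mapsto\cE_t^*S(1,t)^*\phi\big\|_{\cX^s}\le C\|\phi\|_s.
\end{equation}

\paragraph{The operator $\cE_t$ does not smooth.} At $t=0$ we have $f=1$, $Q=\epsilon\bar Q$ with $\bar Q=D^2\bar u$, and $Rb=v=\nabla\psi$. By \eqref{eq:G},
\[G(Q,f)=-\B[f]^{-1}\B[fQ]\B[f]^{-1}\]
to first order in $Q$. Let $z=(I-RR^*)\bar Qv$ be the divergence-free part of $\bar Qv$. The only nonzero component of $\bar Qv$ is the first, and it depends on $x_2$. Thus $\bar Qv$ is not a gradient, and $z\ne0$. Taylor expansion in $\epsilon$ gives
\begin{align*}
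G_0&=-\epsilon R^*\bar QR+O(\epsilon^2)&&\text{on }H^1,\\
\cA_0h&=-R^*\big(Q(h)v\big)+O(\epsilon)&&\text{from }H^1\text{ to }L^2,\\
\cC_0\phi&=\epsilon\big(R^*\bar QRR^*(\phi v)-R^*(\phi z)\big)+O(\epsilon^2)&&\text{on }L^2,
\end{align*}
where the errors are in operator norm and are controlled by Proposition~\ref{prop:key}(a,b).

Extend these operators to complex functions, and let $\omega=\xi/|\xi|$. For smooth $c$, we have $R(ce_\xi)=i\omega ce_\xi$ up to an error of size $O(|\xi|^{r-1})$ in $H^r$, for $r=0,1$. Up to $L^2$ errors of size $O(\epsilon^2+|\xi|^{-1})$, we therefore have
\begin{align*}
\cC_0e_\xi&=i\epsilon\big(\omega\cdot z-(\omega\cdot\bar Q\omega)(\omega\cdot v)\big)e_\xi,\\
\cA_0G_0\Lambda^{-1}e_\xi&=i\epsilon(\omega\cdot\bar Q\omega)(\omega\cdot v)\,e_\xi.
\end{align*}
Also $\|\dot G_0\Lambda^{-1}e_\xi\|_0\le C/|\xi|$. Adding the three terms gives
\[\|\cE_0e_\xi\|_0\ge\epsilon\|\omega\cdot z\|_0-C\epsilon^2-C/|\xi|.\]
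Now fix $\epsilon$ small. Since $z\neq0$ and $\cE_t$ is norm continuous, there are a nonempty open cone $\mathcal K$ and constants $c,C_0,t_0>0$ such that
\begin{equation}\label{eq:elliptic}
\|\cE_te_\xi\|_0\ge c\qquad\text{for }\xi\in\mathcal K,\ |\xi|\ge C_0,\ 0\le t\le t_0.
\end{equation}

\paragraph{Resonant perturbations.} Fix a nonzero $\chi\in C_c^\infty(0,t_0)$ with $\chi\ge0$. For mean-zero $\phi$, define
\[\delta f^\phi_t=\chi(t)\,\cE_t^*S(1,t)^*\phi,\qquad\Gamma\phi=\cL\,\delta f^\phi.\]
By \eqref{eq:L}, $\Gamma$ is bounded and positive semidefinite, and
\[\operatorname{tr}(P_K\Gamma P_K)=\int_0^1\chi(t)\sum_{\xi\ne0}\|P_KS(1,t)\cE_te_\xi\|_0^2\,dt.\]
The operator $S(1,t)$ has a bounded inverse, and $S(1,t)\cE_t$ is bounded on $H^1$. For $\xi$ and $t$ as in \eqref{eq:elliptic}, it follows that
\[\|P_KS(1,t)\cE_te_\xi\|_0\ge c-C|\xi|/K.\]
Summing over those $\xi$ for which $|\xi|$ is at most a small multiple of $K$ gives $\operatorname{tr}(P_K\Gamma P_K)\ge cK^d$ for large $K$. The operator $P_K\Gamma P_K$ has bounded norm and rank at most $CK^d$. Hence there is a real subspace $\mathcal V_K$ of the range of $P_K$ with
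\begin{equation}\label{eq:subspace}
\dim\mathcal V_K\ge c_1K^d,\qquad\|\Gamma\phi\|_0\ge c_1\|\phi\|_0\quad\text{for }\phi\in\mathcal V_K,
\end{equation}
where $c_1>0$ does not depend on $K$.

\paragraph{The control term.} Let $\rho=c_0K^{-s}$. For $\phi\in\mathcal V_K$ with $\|\phi\|_0\le\rho$, consider the control $f^\phi=f+\delta f^\phi$ with the reference baseline $g_0$. Since $\chi$ vanishes at both endpoints, $f_0$, $f_1$ and $p_0$ are unchanged.

By \eqref{eq:adjoint}, $\|\delta f^\phi\|_{\cX^s}\le Cc_0$. Also $\sup_t\|\delta f^\phi_t\|_0\le C\rho$. For large $K$, Lemma~\ref{lem:persist} shows that the trajectory $g^\phi$ exists on $[0,1]$ and is bounded in $H^k$. By Theorem~\ref{thm:stab} and interpolation, it tends to the reference trajectory in $C_tH^{k_0}$ as $K\to\infty$, uniformly in $\phi$. Hence $(f^\phi,g_0)\in\Theta(s,M)$ for small $c_0$ and large $K$.

In Lemma~\ref{lem:linear} we have $\eta\le C\|\phi\|_1\le CK^{1-s}$, so $\eta^\varkappa=o(K^{-s})$ by \eqref{eq:kappa}. Thus $p_1^\phi=p_1+\Gamma\phi+o(K^{-s})$ in $L^2$, uniformly in $\phi$. Lemma~\ref{lem:MA}(c) and \eqref{eq:subspace} now give
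\begin{equation}\label{eq:separation}
W_2(g_1^\phi,g_1^{\phi'})\ge c\|\phi-\phi'\|_0-o(K^{-s}).
\end{equation}

By volume comparison, the ball of radius $\rho$ in $\mathcal V_K$ contains at least $2^{c_1K^d}$ points at mutual distance at least $\rho/2$. By \eqref{eq:separation}, their counterfactuals are $c\rho$ apart in $W_2$ for large $K$. The Kullback--Leibler divergence between any two of the corresponding laws of the data is at most
\[Cn\int_0^1\|f_t^\phi-f_t^{\phi'}\|_0^2\,dt\le Cn\rho^2=Cc_0^2K^d.\]
For small $c_0$, Fano's lemma bounds the risk below by $c\rho^2\asymp n^{-2s/(2s+d)}$. \qed

\paragraph{Sharpness of Theorem~\ref{thm:stab}.} By \eqref{eq:subspace}, for a small fixed $c_2>0$ there is a $\phi\in\mathcal V_K$ of norm $\rho$ with $P_{c_2K}\phi=0$. The operator $\cE_t^*S(1,t)^*$ is bounded on $H^{-1}$ by duality, so
\[\sup_tW_2(f_t^\phi,f_t)\le C\|\phi\|_{-1}\le C\rho/K.\]
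On the other hand, $W_2(g_1^\phi,g_1)\ge c\rho$ by \eqref{eq:separation}. Thus the $L^2$ distance in Theorem~\ref{thm:stab} cannot be replaced by $W_2$.

\end{document}
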